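# Nearest points between lower-$C^1$ and lower-$C^2$: a sharp quantitative Motzkin theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** For $0<\alpha<1$, a compact subset of $\mathbb R^n$ has an $\alpha$-hypomonotone truncated normal cone if and only if points at small distance $d$ from it have sets of nearest points of diameter $O(d^{1/(1-\alpha)})$. Lipschitz lower-$C^{1,\alpha}$ functions are characterized in the same way by their proximal mappings, and for functions the exact modulus is computed. Such sets obey Steiner's formula up to order $(1+\alpha)/(1-\alpha)$, with a logarithmic loss when this number is an integer between $2$ and $n-1$. For $n\ge2$, examples show that the remainder is optimal. The characterization fails for lower-$C^1$ functions, the exact threshold being a Dini condition.

**Key words** Metric projection, proximal mapping, lower-$C^{1,\alpha}$ function, positive reach, Steiner formula.

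**AMS Subject Classification** *Primary* 49J52; *Secondary* 26B25, 41A65, 28A75.

## 1 Introduction

Given a nonempty closed set $C\subset\mathbb R^n$, write $d_C(u)$ for the distance from $u$ to $C$, and $P_C(u)$ for the set of nearest points. The set has *reach at least $R$* if $P_C(u)$ is a singleton whenever $d_C(u)<R$. By the Bunt–Motzkin theorem, infinite reach means convexity. The local theory, developed in [7], [5], [10], includes the following facts:

- a compact set has positive reach exactly when its truncated normal cone is hypomonotone, and for Lipschitz epigraphs this corresponds locally to the lower-$C^2$ property;
- such a set is a Lipschitz retract of a neighborhood, and its parallel volume $V_C(t)=\operatorname{vol}\{d_C\le t\}$ is a polynomial for small $t$ (Steiner's formula).

For the counterpart of Motzkin's theorem for proximal mappings, see [14].

Daniilidis and Malick [6] introduced the lower-$C^{1,\alpha}$ functions and extended to them the description by normal cones [6, Corollary 10]. Nearest points do not appear in their results. Uniqueness is indeed lost: consider the epigraph of $-|x|^{1+\alpha}$ and the points $(0,-t)$.

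We determine how much of the theory of nearest points survives. Uniqueness is to be replaced by
$$\operatorname{diam}P_C(u)\le K\,d_C(u)^{1/(1-\alpha)}.\tag{1}$$
It is immediate that $\alpha$-hypomonotonicity implies (1) locally. We prove the converse (Theorem 11), by an argument that gives the best possible modulus for Lipschitz functions (Theorem 7). For compact sets we deduce a Steiner formula governed by
$$Q=\frac{1+\alpha}{1-\alpha},$$
and we show that its remainder is optimal for $n\ge2$. In particular, for $n\ge 2$, *all these sets have a parallel volume of the form polynomial $+\,o(t^k)$ if and only if $\alpha>(k-1)/(k+1)$.* Finally, we locate the two thresholds at which the theory breaks down near lower-$C^1$ (Theorem 16).

**Remark 1 (related work)** The closest results known to us come from geometric inference. The ratio of the radius of $P_C(u)$ to $d_C(u)$ determines the critical function of Chazal, Cohen-Steiner and Lieutier [3]. That function is compared with convexity defects in [1], and used in [4] to smooth a set by double offsets. Lemma 5 and Proposition 10 are versions of these ideas based on the proximal hull. Hölder-type almost convex sets are studied in [9]. The Steiner-type formula of [8] holds for all closed sets, but is not a polynomial expansion. Dini conditions are known to govern the passage from midpoint inequalities to semiconvexity [15], and square Dini conditions appear in the parametrization of almost flat sets [13]. Our examples use the classical oscillating functions and lacunary series of [16].

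## 2 Prerequisites and definitions

Throughout, $0<\alpha<1$. We write $\partial f$ and $N_C$ for the Clarke subdifferential and normal cone, $N^1_C(x)=\{\nu\in N_C(x):|\nu|\le1\}$, and $d_H$ for the Hausdorff distance. The radius of the smallest ball containing $A$ is $\operatorname{rad}A$, so that $\operatorname{rad}A\le\operatorname{diam}A\le2\operatorname{rad}A$.

**Definition 2 (hypomonotonicity)** An operator $T$ is *$\alpha$-hypomonotone at $x_0$* if, for some $\sigma>0$,
$$\langle y^*-x^*,y-x\rangle\ge-\sigma|y-x|^{1+\alpha}$$
for all $x,y$ near $x_0$, $x^*\in T(x)$ and $y^*\in T(y)$. It is *submonotone at $x_0$* if, for every $\sigma>0$, this holds near $x_0$ with $\alpha=0$. We call a closed set $C$ *$\alpha$-hypomonotone* if $N_C^1$ is so at every point. It is *subsmooth* [2] if $N_C^1$ is everywhere submonotone.

A locally Lipschitz function is lower-$C^{1,\alpha}$ if and only if $\partial f$ is $\alpha$-hypomonotone [6, Theorems 7 and 8]. It is lower-$C^1$ if and only if $\partial f$ is submonotone, and it then has directional derivatives [12].

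**Definition 3 (gauge)** A *gauge* is a continuous nondecreasing function $\varepsilon:(0,\Lambda]\to(0,\infty)$ with $\varepsilon(0+)=0$. Put $\rho(s)=s\varepsilon(s)$. The class $\mathcal M(\varepsilon)$ consists of the nonempty compact sets $C$ such that
$$\operatorname{rad}P_C(u)\le\rho(d_C(u))\tag{2}$$
whenever $d_C(u)>0$ is small enough. The gauge is *Dini* if $I(\lambda)=\int_0^\lambda\varepsilon(s)\,ds/s$ is finite. In that case define, for $0<r\le2\rho(\Lambda)$,
$$\Omega(r)=r\big(I(\lambda)+\varepsilon(\lambda)\big),\qquad\text{where }2\rho(\lambda)=r,$$
and $\Omega(0)=0$.

Thus $\Omega(r)=o(r)$. Condition (1) corresponds to
$$\varepsilon(s)=Ks^{\alpha/(1-\alpha)},\qquad \Omega(r)=\frac{(2K)^{1-\alpha}}{2\alpha}\,r^{1+\alpha}.\tag{3}$$
If $C\in\mathcal M(\varepsilon)$, then clearly $C\times[0,1]\in\mathcal M(\varepsilon)$.

We use three results of Federer [7, 4.8, 5.6, 5.19] on a compact set $A$ of reach at least $R$.

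- **(F1)** If $d_A(u)<R$ and $p=P_A(u)$, then $\langle u-p,a-p\rangle\le|u-p|\,|a-p|^2/(2R)$ for all $a\in A$.
- **(F2)** For $e<R$, the map $P_A$ is $(1-e/R)^{-1}$-Lipschitz on $\{d_A\le e\}$.
- **(F3)** On $[0,R]$, $V_A$ is a polynomial of degree at most $n$. Its coefficient of $t^n$ is the Euler characteristic of $A$ times the volume of the unit ball.

For an $L$-Lipschitz function $f:\mathbb R^n\to\mathbb R$, let $\operatorname{prox}_sf(u)$ be the set of minimizers of $f+|\cdot-u|^2/(2s)$. Each minimizer $a$ satisfies $(u-a)/s\in\partial f(a)$, and hence $|u-a|\le Ls$.

**Lemma 4 (midpoints)** *Let $a\ne b$, $r=|a-b|$ and $m=(a+b)/2$. If $a,b\in P_C(u)$, then $d_C(m)\ge r^2/(8d_C(u))$. If $a,b\in\operatorname{prox}_sf(u)$, then $f(m)-\frac12(f(a)+f(b))\ge r^2/(8s)$.*

**Proof.** The mean of $|a-u|^2$ and $|b-u|^2$ is $|m-u|^2+r^2/4$. This gives the second claim. With $d=d_C(u)$, it also gives $d_C(m)\ge d-\sqrt{d^2-r^2/4}\ge r^2/(8d)$. $\square$

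Consequently, if all midpoints of pairs in $C$ satisfy $d_C(m)\le Mr^2/8$, then $C$ has reach at least $1/M$. If they satisfy $d_C(m)=O(r^{1+\alpha})$, then (1) holds near $C$.

The *proximal hull* of $f$ (see [11]) is
$$h_s(z)=\min\Big\{\sum_it_i\Big(f(y_i)+\frac{|y_i-z|^2}{2s}\Big):\ t_i>0,\ \sum_it_i=1,\ \sum_it_iy_i=z\Big\},\tag{4}$$
with finite sums. Equivalently, $h_s+|\cdot|^2/(2s)$ is the convex envelope of $f+|\cdot|^2/(2s)$. The minimum is attained because the latter function is continuous and superlinear [11, Corollary 3.47]. From (4),
$$f-L^2s/2\le h_s\le f.\tag{5}$$
Set $\mathcal R(z,s)=\sup\{\operatorname{rad}\operatorname{prox}_sf(u):|u-z|\le Ls\}$.

**Lemma 5 (proximal hull)** *For each $z$, the function $s\mapsto h_s(z)$ is locally Lipschitz on $(0,\infty)$, and*
$$-\partial_sh_s(z)\le\frac{\mathcal R(z,s)^2}{2s^2}\quad\text{for almost every }s.$$

**Proof.** By (4), $h_s(z)$ is concave in $1/s$, hence locally Lipschitz. Fix a point of differentiability $s$ and an optimal family $(t_i,y_i)$. For other values of $s$, this family gives an upper bound in (4). Therefore
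$$-\partial_sh_s(z)=\frac1{2s^2}\sum_it_i|y_i-z|^2.$$
Take an affine function supporting the convex envelope at $z$, and call its gradient $u/s$. By optimality, it agrees with $f+|\cdot|^2/(2s)$ at every $y_i$. So all $y_i$ lie in $\operatorname{prox}_sf(u)$, and $|u-z|\le Ls$. The barycenter minimizes the mean square distance, so the last sum is at most $(\operatorname{rad}\operatorname{prox}_sf(u))^2$. $\square$

## 3 Main results

Functions are treated in Subsection 3.1 and sets in Subsection 3.2. Subsection 3.3 contains the Steiner formula and the examples showing its optimality. Subsection 3.4 deals with the lower-$C^1$ end of the scale.

### 3.1 Proximal characterization

The idea is to follow a difference quotient of $h_s$ while its step grows with $s$.

**Lemma 6 (slopes)** *Let $f$ be Lipschitz, $\varepsilon$ a Dini gauge and $x\in\mathbb R^n$. Suppose that*
$$\mathcal R(z,s)\le s\varepsilon(\mu)\quad\text{whenever }0<s\le\mu\le\Lambda\text{ and }|z-x|\le\rho(\mu).\tag{6}$$
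*Then, for $|v|=1$ and $0<2t\le r\le2\rho(\Lambda)$,*
$$\frac{f(x+tv)-f(x)}t\le\frac{f(x+rv)-f(x)+\Omega(r)}r.\tag{7}$$

**Proof.** Put
$$S(s,\ell)=\frac{h_s(x+\ell v)-f(x)}\ell+\frac\ell{2s}.$$
The function $\ell\mapsto\ell S(s,\ell)$ is convex and nonpositive at $0$. Hence $S$ is nondecreasing in $\ell$.

Define $s_0\le\lambda$ by $\rho(s_0)=t$ and $2\rho(\lambda)=r$. By (5), (6) and Lemma 5,
$$(f-h_{s_0})(x+tv)\le\frac{s_0\varepsilon(s_0)^2}2=\frac{t^2}{2s_0}.$$
So the left side of (7) is at most $S(s_0,\rho(s_0))$.

For almost every $s\le\mu$, Lemma 5 and (6) also give $-\partial_sS(s,\rho(\mu))\le\rho(\mu)/s^2$. For any partition $s_0<\dots<s_N=\lambda$, it follows that
$$S(s_{i-1},\rho(s_{i-1}))\le S(s_{i-1},\rho(s_i))\le S(s_i,\rho(s_i))+\int_{s_{i-1}}^{s_i}\frac{\rho(s_i)}{s^2}\,ds.$$
Summing and refining the partition, we get $S(s_0,\rho(s_0))\le S(\lambda,r/2)+I(\lambda)$. Finally,
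$$S(\lambda,r/2)\le S(\lambda,r)\le\frac{f(x+rv)-f(x)}r+\varepsilon(\lambda).\qquad\square$$

**Theorem 7 (exact modulus)** *Let $\varepsilon$ be a Dini gauge, and let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with*
$$\operatorname{rad}\operatorname{prox}_sf(u)\le\rho(s)\qquad(u\in\mathbb R^n,\ 0<s\le\Lambda).\tag{8}$$
*Then, for $|y-x|\le2\rho(\Lambda)$ and $x^*\in\partial f(x)$,*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\Omega(|y-x|).\tag{9}$$
*For every $n$ and every Dini gauge, one such function attains equality in (9) for every value of $|y-x|$ in this range.*

**Proof.** Inequality (7) holds at every base point $x'$. Taking the upper limit as $x'\to x$ and $t\to0+$ bounds the Clarke derivative at $x$ and gives (9).

For sharpness we may take $n=1$, since idle variables do not affect (8). Let $r_0=2\rho(\Lambda)$. Differentiation in $\mu$ shows that
$$\Omega(r)=\min_{0<\mu\le\Lambda}\Big(rI(\mu)+\frac{r^2}{2\mu}\Big),\tag{10}$$
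with unique minimizer given by $2\rho(\mu)=r$. Hence $\Omega$ is $C^1$, with $\Omega'(2\rho(\mu))=I(\mu)+2\varepsilon(\mu)$ and $\Omega'(0)=0$.

Let $f=-\Omega$ on $[0,r_0]$, and continue $f$ affinely on both sides with slope $-\Omega'(r_0)$. Then $f$ is Lipschitz and $0\in\partial f(0)$. Equality holds in (9) for $x=x^*=0$ and $0\le y\le r_0$.

To check (8), fix $s\le\Lambda$ and put $g(x)=f(x)+x^2/(2s)$ and $b=2\rho(s)$. By (10), $g(x)\ge-I(s)x$ on $[0,b]$, with equality at both ends. Moreover $g'(0-)<-I(s)=g'(b)$. For $s\le\mu\le\Lambda$,
$$g'(2\rho(\mu))=-I(\mu)+2\rho(\mu)\Big(\frac1s-\frac1\mu\Big).$$
When $\mu$ increases to $\mu'$, this increases by at least $\rho(\mu')(1/\mu-1/\mu')>0$.

Thus replacing $g$ by its chord on $[0,b]$ gives its convex envelope, which is strictly convex outside $[0,b]$. Every value of $\operatorname{prox}_sf$ is therefore a singleton or a subset of $[0,b]$. $\square$

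In particular, the constant in (3) is optimal in every dimension.

**Corollary 8 (proximal characterization)** *A Lipschitz function $f:\mathbb R^n\to\mathbb R$ is lower-$C^{1,\alpha}$ on an open set $U$ if and only if, for each $x_0\in U$, there is $K$ such that*
$$\operatorname{diam}\operatorname{prox}_sf(u)\le Ks^{1/(1-\alpha)}$$
*for all $u$ near $x_0$ and all small $s$.*

**Proof.** If $a,b\in\operatorname{prox}_sf(u)$, then $\alpha$-hypomonotonicity, applied to $(u-a)/s$ and $(u-b)/s$, gives $|a-b|^{1-\alpha}\le\sigma s$. Conversely, take the gauge (3) with $\Lambda$ small. Then (6) holds for all $x$ near $x_0$, and so does (9). Adding two such inequalities shows that $\partial f$ is $\alpha$-hypomonotone at $x_0$. $\square$

### 3.2 Characterization of $\alpha$-hypomonotone sets

We apply the preceding lemmas to $f=d_C$, with $L=1$. For fixed $c\in C$, the minimum over $y$ of $|y-c|+|y-u|^2/(2s)$ is a strictly increasing function of $|u-c|$. Computing the minimizer gives
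$$\operatorname{prox}_sd_C(u)=u+\min\{1,s/d_C(u)\}\,(P_C(u)-u)\qquad(u\notin C),$$
while $\operatorname{prox}_sd_C(u)=\{u\}$ for $u\in C$. Hence, if (2) holds within distance $s$ of $z$,
$$\mathcal R(z,s)\le s\,\varepsilon(s+d_C(z)).\tag{11}$$

**Proposition 9 (normal vectors)** *Let $C$ be closed and satisfy (2) near $x_0\in C$, with a Dini gauge. Let $\tilde\Omega$ be the modulus associated with $\tilde\varepsilon(s)=\varepsilon(2s)$. Then*
$$\langle\nu,y-x\rangle\le\tilde\Omega(|y-x|)\tag{12}$$
*for all $x,y\in C$ near $x_0$ and all $\nu\in N^1_C(x)$.*

**Proof.** Restrict $\tilde\varepsilon$ to a small interval on which $\tilde\varepsilon\le1$. By (11), $d_C$ satisfies (6) for this gauge at every $x\in C$ near $x_0$. If $y=x+rv\in C$ with $|v|=1$ and $r$ small, Lemma 6 gives $d_C(x+tv)\le t\tilde\Omega(r)/r$ for small $t$.

Let $\nu$ be a Fréchet normal at $x$ with $|\nu|\le1$, and pick $c_t\in P_C(x+tv)$. Since $|c_t-x|\le2t$,
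$$t\langle\nu,v\rangle=\langle\nu,x+tv-c_t\rangle+\langle\nu,c_t-x\rangle\le d_C(x+tv)+o(t).$$
This proves (12) for Fréchet normals and, by continuity, for limiting normals. As $\tilde\Omega(r)=o(r)$, every limiting normal is then a Fréchet normal. The Clarke cone is the closed convex hull of the limiting cone, so the three cones coincide. $\square$

**Proposition 10 (regularization)** *Let $C\in\mathcal M(\varepsilon)$, with any gauge. For small $\lambda>0$, put $\delta=\lambda\varepsilon(2\lambda)^2$. There is a compact set $A$ of reach at least $\lambda/6$ with*
$$\{d_C\le\delta\}\subset A\subset\{d_C\le2\delta\}.$$

**Proof.** We may assume $\delta\le\lambda/4$. Let $h=h_\lambda$ be the proximal hull of $d_C$, and set $A=\{h\le\delta\}$. By Lemma 5 and (11),
$$d_C-\delta/2\le h\le d_C\quad\text{on }\{d_C\le\lambda\}.$$
Elsewhere $h>\lambda/2$, by (5). The two inclusions follow.

Suppose that $a,b\in P_A(u)$, with $r=|a-b|>0$ and $d_A(u)<\lambda/6$. Their midpoint $m$ is not in $A$. Since $h+|\cdot|^2/(2\lambda)$ is convex,
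$$0<\eta:=h(m)-\delta\le\frac{r^2}{8\lambda}.$$
Let $c\in P_C(m)$ and $D=|m-c|$. Then $D\le r/2+2\delta\le\lambda$, and so $D\le h(m)+\delta/2\le\frac32h(m)$. As $h(c)\le0$, for $t\in[0,1]$ we have
$$h(m+t(c-m))\le(1-t)h(m)+\frac{tD^2}{2\lambda}\le h(m)-\frac{tD}6.$$
Taking $tD=\min\{6\eta,D\}$ produces a point of $A$. Thus $d_A(m)\le6r^2/(8\lambda)$, and Lemma 4 gives $d_A(u)\ge\lambda/6$, a contradiction. $\square$

**Theorem 11 (quantitative Motzkin theorem)** *For a closed set $C\subset\mathbb R^n$ and $x_0\in C$, the following are equivalent:*

- *(i) $N^1_C$ is $\alpha$-hypomonotone at $x_0$;*
- *(ii) for some $K$, inequality (1) holds for all $u$ near $x_0$.*

*If $C$ is compact, they hold at every point of $C$ if and only if:*

- *(iii) there is $K$ such that, for every small $R>0$, some compact set $A$ of reach at least $R$ satisfies $d_H(A,C)\le KR^Q$.*

**Proof.** (i) $\Rightarrow$ (ii). For $a,b\in P_C(u)$ and $d=d_C(u)>0$, apply (i) to the unit normals $(u-a)/d$ and $(u-b)/d$. This gives $|a-b|^{1-\alpha}\le\sigma d$.

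(ii) $\Rightarrow$ (i). Use Proposition 9 and (3).

(ii) $\Rightarrow$ (iii). By compactness, $C\in\mathcal M(\varepsilon)$ for a gauge of the form (3). In Proposition 10, $\delta$ is then a multiple of $\lambda^Q$.

(iii) $\Rightarrow$ (ii). Let $a,b\in C$, with $r=|a-b|$ small, and take $R=r^{1-\alpha}$. Choose $a',b'\in A$ within $Kr^{1+\alpha}$ of $a,b$. Their midpoint $m'$ satisfies $d_A(m')\le r<R$, and $a',b'$ lie within $2r$ of $P_A(m')$. Averaging (F1) over $a'$ and $b'$ gives $d_A(m')\le2r^2/R$. Hence $d_C((a+b)/2)\le(2K+2)r^{1+\alpha}$, and Lemma 4 applies. $\square$

By [6, Corollary 10], a locally Lipschitz function on $\mathbb R^n$ is therefore lower-$C^{1,\alpha}$ exactly when its epigraph satisfies (1) locally.

### 3.3 Steiner's formula and its optimal remainder

We compare the Steiner polynomials of successive approximations, in the manner of Campanato's dyadic argument.

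**Lemma 12 (Steiner polynomials)** *Let $C$ be compact, and let $R_j=R_0\theta^j$ with $0<\theta<1$. Let $A_j$ be compact sets of reach at least $R_j$ with $d_H(A_j,C)\le e_j$, where $(e_j)$ is nonincreasing and $\sum e_j/R_j<\infty$. Let $p_j(t)=\sum_{k=0}^na_{k,j}t^k$ be the polynomial given by (F3) for $A_j$. Then*
$$a_{k,j+1}-a_{k,j}=O(e_jR_j^{-k}),\qquad V_C(t)=p_j(t)+O(e_j)\quad\text{for }R_{j+1}\le2t\le R_j.$$

**Proof.** Put $M_j=\max_{[0,R_j]}|p_j'|$. Since $d_H(A_j,A_{j+1})\le2e_j$, for large $j$ and $t\in[R_{j+1}/2,R_{j+1}]$ we have
$$p_j(t-2e_j)\le p_{j+1}(t)\le p_j(t+2e_j).$$
Thus $|p_{j+1}-p_j|\le2M_je_j$ on this interval. Rescaling, and the equivalence of norms on polynomials of degree at most $n$, give
$$|a_{k,j+1}-a_{k,j}|\le cM_je_jR_j^{-k}.$$
It follows that $M_{j+1}\le M_j(1+c'e_j/R_j)$, so $(M_j)$ is bounded. This proves the first estimate. The second follows from $p_j(t-e_j)\le V_C(t)\le p_j(t+e_j)$. $\square$

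**Theorem 13 (Steiner formula)** *Let $C\subset\mathbb R^n$ be compact and $\alpha$-hypomonotone. There are numbers $a_k$ such that, as $t\to0+$,*
$$V_C(t)=\sum_{0\le k\le n,\ k<Q}a_kt^k+\begin{cases}O\big(t^Q\log(1/t)\big)&\text{if }Q\in\{2,\dots,n-1\},\\ O(t^Q)&\text{otherwise.}\end{cases}$$

**Proof.** By Theorem 11, Lemma 12 applies with $e_j=KR_j^Q$. Sum the increments of the coefficients. For $k<Q$ we get a limit $a_k$, with $a_{k,j}=a_k+O(R_j^{Q-k})$. For $k>Q$ we get $a_{k,j}=O(R_j^{Q-k})$. Hence, for $R_{j+1}\le2t\le R_j$,
$$V_C(t)=\sum_{k\le n,\ k<Q}a_kt^k+a_{Q,j}\,t^Q+O(t^Q).\tag{13}$$
The middle term is present only if $Q$ is an integer at most $n$, and then $a_{Q,j}=O(j)=O(\log(1/t))$.

It remains to remove the logarithm when $Q=n$. For large $j$, the projections $A_j\to A_{j+1}$ and $A_{j+1}\to A_j$ are continuous, and their composites move points by at most $4e_j<R_{j+1}$. Projecting the linear homotopies shows that they are homotopy inverses. By (F3), $a_{n,j}$ is eventually constant. $\square$

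The next two examples are built in the lowest possible dimension. They pass to higher dimensions through the identity
$$V_{C\times[0,1]}(t)=V_C(t)+\int_{-t}^tV_C\big(\sqrt{t^2-s^2}\big)\,ds.\tag{14}$$
Indeed, for $\alpha$-hypomonotone $C$, Theorem 13 shows that the integral is a polynomial plus $o(t^Q)$.

**Proposition 14 (the power is optimal)** *For every $n\ge2$ and every $\alpha$, there is a compact $\alpha$-hypomonotone set $C\subset\mathbb R^n$ such that $V_C$ is not of the form polynomial $+\,o(t^Q)$.*

**Proof.** Take $n=2$. A planar arc $\Gamma$ of length $\ell$ satisfies the classical tube inequality
$$V_\Gamma(t)\le2\ell t+\pi t^2.\tag{15}$$
For polygons this follows by adding one edge at a time, and in general by approximation. For a smooth arc and $t$ at most its reach, normal coordinates give equality.

Let $m_j=2^{j^2}$ and $R_j=m_j^{\alpha-1}$. Let $C$ be the graph over $[0,2\pi]$ of
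$$g(x)=\sum_{j\ge1}m_j^{-1-\alpha}\sin(m_jx).$$
This lacunary series is of class $C^{1,\alpha}$, so $C$ is $\alpha$-hypomonotone by Lemma 4 and Theorem 11. The $j$th partial sum $g_j$ satisfies
$$\|g_j''\|_\infty=O(1/R_j),\qquad\|g-g_j\|_\infty\le e_j:=2R_{j+1}^Q.$$
Its graph thus has reach at least $c_0R_j$, for some $c_0>0$.

Let $\ell$ and $\ell_j$ be the lengths of the graphs of $g$ and $g_j$. Put $w=g-g_j$ and $\Phi(p)=\sqrt{1+p^2}$, and expand $\ell=\int\Phi(g_j'+w')$ around $g_j'$. The linear term is
$$-\int\Phi''(g_j')g_j''w=O(R_{j+1}^Q/R_j)=o(R_{j+1}^{Q-1}).$$
The slopes are uniformly bounded, so the remainder is comparable to $\int w'^2\asymp R_{j+1}^{Q-1}$. Therefore $\ell-\ell_j\asymp R_{j+1}^{Q-1}$ for large $j$.

Consider $E(t)=2\ell t+\pi t^2-V_C(t)\ge0$. For $c_0R_{j+1}\le t\le c_0R_j$, the equality case of (15) gives $V_C(t)\ge2\ell_j(t-e_j)+\pi(t-e_j)^2$. Hence
$$E(t)\le c\,tR_{j+1}^{Q-1}.$$
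So $E(t)/t^Q$ is bounded, and it tends to $0$ along $t=c_0R_j$.

On the other hand, (15) gives $V_C(t)\le2\ell_j(t+e_j)+\pi(t+e_j)^2$. For $t\le1$ this yields
$$E(t)\ge c_1tR_{j+1}^{Q-1}-c_2R_{j+1}^Q,$$
with $c_1,c_2>0$. Thus $E(t)/t^Q$ stays away from $0$ along $t=(2c_2/c_1)R_{j+1}$.

If $V_C$ were a polynomial plus $o(t^Q)$, the bounded function $E(t)/t^Q$ would converge as $t\to0+$. We have shown that it does not. $\square$

**Proposition 15 (the logarithm occurs)** *If $Q\in\{2,\dots,n-1\}$, there are a compact $\alpha$-hypomonotone set $C\subset\mathbb R^n$ and a polynomial $p$ such that $V_C(t)-p(t)\asymp t^Q\log(1/t)$.*

**Proof.** Write $k=Q$ and take $n=k+1$. Let $\psi(x)=\gamma(|x-x_0|)$ be a nonzero smooth bump supported in $(0,1)^k$, with $\gamma$ nonincreasing. Polar coordinates and an integration by parts give
$$J:=\int\psi\det(-D^2\psi)=\frac{|S^{k-1}|}k\int_0^\infty|\gamma'|^{k+1}>0.$$
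Extend $\psi$ periodically and fix a large integer $N$. Let $\phi_j(x)=N^{-j(1+\alpha)}\psi(N^jx)$ on $[0,1]^k$, and $\phi_j=0$ elsewhere. Put $g_j=\phi_1+\dots+\phi_j$ and
$$A_j=\{(x,z):x\in[-1,2]^k,\ -1\le z\le g_j(x)\}.$$
Define $C$ in the same way from $g=\lim g_j$, which is of class $C^{1,\alpha}$. By Lemma 4 and Theorem 11, $C$ is $\alpha$-hypomonotone and $A_j$ has reach at least $R_j=cN^{-j(1-\alpha)}$. Also $d_H(A_j,C)=O(R_j^Q)$. So (13) holds for this sequence, and it suffices to prove $a_{k,j}\asymp j$.

Deform $A_{j-1}$ into $A_j$ through the graphs of $w_\tau=g_{j-1}+\tau\phi_j$, $0\le\tau\le1$. For small $t$, the parallel surface at distance $t$ has the same normal speed as the graph. Its area element carries the factor $\prod_{i=1}^k(1+t\kappa_i)$, where the $\kappa_i$ are the principal curvatures. The parallel volume thus changes at the rate $\int\phi_j\prod_i(1+t\kappa_i)\,dx$. Taking the coefficient of $t^k$,
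$$a_{k,j}-a_{k,j-1}=\int_0^1\!\!\int\phi_j\,\frac{\det(-D^2w_\tau)}{(1+|\nabla w_\tau|^2)^{(k+2)/2}}\,dx\,d\tau.$$
Uniformly in $j$ and $\tau$, as $N\to\infty$,
$$\nabla w_\tau=O(N^{-\alpha}),\qquad D^2w_\tau=N^{j(1-\alpha)}\big(\tau D^2\psi(N^jx)+O(N^{\alpha-1})\big)$$
on $[0,1]^k$. Since $k(1-\alpha)=1+\alpha$, the powers of $N^j$ cancel. The increment therefore tends to $J/(k+1)$, uniformly in $j$. For $N$ large, $a_{k,j}\asymp j$. $\square$

### 3.4 Classification

The constant in (3) blows up as $\alpha\to0$, and the natural limiting condition $\operatorname{diam}P_C=o(d_C)$ does not imply subsmoothness. The next theorem gives the rates that are needed.

**Theorem 16 (two thresholds)** *Let $\varepsilon$ be a gauge and $n\ge2$.*

*(a) Each of the following is equivalent to $\int_0\varepsilon(s)\,ds/s<\infty$:*

- *every set of $\mathcal M(\varepsilon)$ in $\mathbb R^n$ is subsmooth;*
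- *every Lipschitz function satisfying (8) is lower-$C^1$ (here $n=1$ is also allowed).*

*(b) Each of the following is equivalent to $\int_0\varepsilon(s)^2\,ds/s<\infty$:*

- *every set of $\mathcal M(\varepsilon)$ in $\mathbb R^n$ is a Lipschitz retract of a neighborhood;*
- *for every such set, $(V_C(t)-V_C(0))/t$ has a finite limit as $t\to0+$.*

**Proof.** *Sufficiency in (a).* This follows from Proposition 9 and Theorem 7.

*Sufficiency in (b).* Let $A_j$ be given by Proposition 10 for $\lambda_j=2^{-j}\lambda_0$, with $\lambda_0$ small. Put $R_j=\lambda_j/6$ and $e_j=2\lambda_j\varepsilon(2\lambda_j)^2$. Then $\sum e_j/R_j<\infty$.

The projection $A_j\to A_{j+1}$ fixes $C$ and moves points by at most $e_j$. By (F2), it is $(1-e_j/R_{j+1})^{-1}$-Lipschitz. The composites therefore converge to a Lipschitz retraction of the neighborhood $A_0$ onto $C$.

By Lemma 12, there are $a_0,a_1$ such that $a_{0,j}=a_0+o(R_j)$ and $a_{1,j}\to a_1$, while $a_{k,j}=o(R_j^{1-k})$ for $k\ge2$. Hence $V_C(t)=a_0+a_1t+o(t)$, and necessarily $a_0=V_C(0)$.

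*Preparation of the examples.* We may decrease $\varepsilon$ so that $\varepsilon\le1$, and extend it by a constant to $(0,\infty)$. Set
$$\omega(r)=\varepsilon(\rho^{-1}(r))=r/\rho^{-1}(r).$$
Then $\omega\ge\varepsilon$, $\omega$ is nondecreasing, and $\omega(r)/r$ is decreasing. Suppose that a continuous function $g:\mathbb R\to\mathbb R$ satisfies
$$\Big|g\Big(\frac{a+b}2\Big)-\frac{g(a)+g(b)}2\Big|\le\frac{r\omega(r)}8,\qquad r=|a-b|.\tag{16}$$
Let $\Gamma$ be its graph over a compact interval. If two points of $P_\Gamma(u)$ are at distance $r$, Lemma 4 gives $r/d_\Gamma(u)\le\omega(r)$, that is, $r\le\rho(d_\Gamma(u))$. So $\Gamma\in\mathcal M(\varepsilon)$. In the same way, $g$ satisfies (8) if it is Lipschitz. The examples below pass to higher dimensions by taking products with a cube, or by adding idle variables.

*Necessity in (a).* Suppose the first integral diverges. Then $\varphi(t)=\int_t^1\omega(s)\,ds/s$ tends to $\infty$ as $t\to0+$. With $c=1/32$, consider the Lipschitz function
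$$g(x)=c\int_0^x\sin\varphi(|t|)\,dt.$$
For any constant $\xi$, the left side of (16) is at most $\frac12\int_{[a,b]}|g'-\xi|$. If $[a,b]$ is at distance at least $r$ from $0$, then $g'$ oscillates by at most $c\omega(r)$ on it. Otherwise $[a,b]\subset[-2r,2r]$, and
$$\int_{-2r}^{2r}|g'-g'(2r)|\le2c\int_0^{2r}\omega(s)\,ds\le8c\,r\omega(r).$$
This proves (16).

The same computation gives $|g(t)/t-g'(t)|\le c\omega(t)$ for $t>0$. So $g$ has no right derivative at $0$, and it is not lower-$C^1$. Its graph over $[-1,1]$ has both vertical unit normals at a sequence of points tending to the origin. Subsmoothness, applied to these normals and to the zero normal at $(y,g(y))$, would force $g(y)=o(y)$. Hence the graph is not subsmooth.

*Necessity in (b).* Suppose the second integral diverges. Put $\omega_k=\omega(2^{-k})$ and $G=\{k\ge1:\omega_k\ge\frac34\omega_{k-1}\}$. The numbers $\omega_k$ with $k\notin G$ decrease geometrically, so $\sum_{k\in G}\omega_k^2=\infty$.

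The sequence $2^k\omega_k$ is nondecreasing, and grows by a factor at least $3/2$ at each $k\in G$. Thus $\sum_{k\in G,\,k\le j}2^k\omega_k\le3\cdot2^j\omega_j$. Define
$$g(x)=\frac1{40}\sum_{k\in G}2^{-k}\omega_k\sin(2^kx).$$
Splitting the sum at $2^{-k}=r$ bounds the left side of (16) by $\frac1{40}(\frac38+4)r\omega(r)$. So (16) holds.

A lacunary Fourier–Stieltjes series has square summable coefficients [16, Chapter V]. Hence $g$ is not of bounded variation on $[0,2\pi]$, and its graph $\Gamma$ is an arc of infinite length. A Lipschitz retraction onto $\Gamma$ would map a nearby polygonal path to a rectifiable path in $\Gamma$ joining its ends, which is impossible.

Finally, a maximal $t$-separated subset of $\Gamma$ has at most $4V_\Gamma(t)/(\pi t^2)$ points. Covering $\Gamma$ by discs of radius $t$ around these points gives
$$\infty=\mathcal H^1(\Gamma)\le\frac8\pi\liminf_{t\to0+}\frac{V_\Gamma(t)}t.$$
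As $V_\Gamma(0)=0$, the proof is complete. $\square$

The table summarizes the results for compact subsets of $\mathbb R^n$, $n\ge2$, with $\operatorname{rad}P_C\le d_C\,\varepsilon(d_C)$ near $C$.

| Rate | Conclusion | Optimality |
|---|---|---|
| $\varepsilon=0$ near $0$ | positive reach; exact Steiner formula | classical |
| $\varepsilon(s)=O(s^{\alpha/(1-\alpha)})$ | $\alpha$-hypomonotone; Steiner formula of Theorem 13 | equivalent to $\alpha$-hypomonotonicity; remainder optimal |
| $\int_0\varepsilon(s)\,ds/s<\infty$ | subsmooth | fails for every other gauge |
| $\int_0\varepsilon(s)^2\,ds/s<\infty$ | Lipschitz neighborhood retract; $V_C'(0+)$ exists and is finite | both fail for every other gauge |
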